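# From Local Optimality to Global Loss Bounds via Gradually Growing Subnetworks

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive subnetwork training (RaPTr) keeps each layer of a residual network with a probability that rises from stage to stage. Its loss has been seen to fall at stage transitions, for reasons that were left open. We show that under gradual schedules these falls add up to global guarantees.

Our main theorem covers any residual architecture and nonnegative loss with a *descent step*: appending a block drawn from a fixed, unknown distribution shrinks the expected excess loss of every network by a factor $1-\gamma$. Suppose each of $\tilde O(L^2/\varepsilon)$ stages does not increase its objective, and ends at a network that no exchange of one layer improves. Then the final $L$-layer network satisfies the loss bound for $L$ descent steps, up to a factor $1+\varepsilon$. The rate $(1-\gamma)^L$ is optimal. Under the same assumptions, full-model training and fixed or decreasing keep rates can end at constant loss at arbitrarily large depth.

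For a gated residual network fitted to random polynomial labels without linear terms, in high dimension, exchanges are unnecessary. Perturbed SGD over masks, with a schedule given by an explicit variational problem, matches every Lipschitz algorithm. Finally, we characterize exactly which transitions never raise the loss of a network that pruning cannot improve.

## 1 Introduction

Deep networks are expensive to train, and stagewise methods cut the cost by using a smaller model for part of training. Stacking grows a shallow network into a deep one (Reddi et al., 2023). Dropping keeps the deep network and skips random layers (G. Huang et al., 2016; Zhang and He, 2020).

Growth has a classical justification in boosting: if one more layer can always help, then adding layers greedily drives the loss down. The case for dropping is mostly empirical. Panigrahi et al. (2024) introduced RaPTr, which *increases* the keep rate over time, and found it better than a decreasing schedule. Elhoushi et al. (2026) report the same ordering. Panigrahi et al. also saw the loss fall when the subnetworks grew. Their theory bounds the size of this change, and they list its sign and the choice of schedule as open problems. Behind both lies one question.

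> *Does raising the keep rate only make steps cheaper, or does it protect training from bad local optima?*

We show that it gives such protection. Let $\mathcal L_p(F)$ be the expected loss when each layer is kept with probability $p$, and let $F_{-\ell}$ be $F$ without layer $\ell$. The Margulis–Russo formula reads

$$-p\,\frac{d}{dp}\mathcal L_p(F)=\sum_{\ell=1}^L\big(\mathcal L_p(F_{-\ell})-\mathcal L_p(F)\big).\tag{1}$$

Our argument combines two observations.

- **(O1)** If a network is locally optimal but still poor, its layers must be costly to delete. Otherwise one of them could be put to better use.
- **(O2)** By (1), layers that are costly to delete make the loss fall quickly when $p$ rises.

The property that traps a stage therefore produces progress at the next transition. Full-model training has no next transition. Our contributions are as follows.

- **A guarantee for arbitrary architectures (§4.1).** Given a descent step, every run of gradual RaPTr whose stages descend to layerwise optima attains the optimal rate $(1-\gamma)^L$. No smoothness, width or stability assumption is needed, and the schedule does not depend on $\gamma$.
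- **Failure of the alternatives (§3).** The guarantee is false for full-model training, and for schedules that end at, or jump to 1 from, a keep rate below $1/(1+2\gamma)$. We also compute the worst layerwise optimum for every fixed distribution of subnetwork sizes.
- **Optimality of SGD on polynomial data (§4.2).** For a gated network and Gaussian polynomial labels without linear terms, the falls at transitions add up to the algorithmic threshold of the landscape as the input dimension grows.
- **An exact criterion for large transitions (§5).** A transition never raises the loss of a pruning-optimal network if and only if the old mask is distributed as the new one thinned a geometric number of times.

## 2 Progressive Subnetwork Training and Layerwise Optimality

**Notation.** An architecture is a set $\mathcal B$ of blocks that contains the zero block. A network $F=(f_1,\dots,f_n)$ with $f_\ell\in\mathcal B$ computes
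$$y_\ell=y_{\ell-1}+f_\ell(x,y_{\ell-1})$$
from a fixed initial state. Its loss $\mathcal L(F)\in[0,\infty)$ is the population or empirical average of a fixed function of the example and the final state.

The network $F\oplus h$ has block $h$ appended. For a mask $\zeta\in\{0,1\}^n$, the network $F_\zeta$ has a zero block wherever $\zeta_\ell=0$. We write $\mathcal L_\mu(F)=\mathbb E_{\zeta\sim\mu}\mathcal L(F_\zeta)$, and $\mathcal L_p$ for independent Bernoulli($p$) masks. Thus $\mathcal L_0$ is the loss of the empty network.

**Definition 2.1 (Layerwise optimum).** An *exchange* deletes one layer and inserts one block of $\mathcal B$ at any position. A network is *$\delta$-layerwise optimal* for an objective if no exchange lowers that objective by more than $\delta$. We omit $\delta$ when it is zero.

Retraining one layer is an exchange. Recycling units is also used in practice (Sokar et al., 2023). Our upper bounds use only insertion on top, while our counterexamples resist all exchanges.

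**Definition 2.2 (Run).** A *$\delta$-run* with schedule $p_1,\dots,p_K$ is a sequence of $L$-layer networks $F_0,\dots,F_K$, where $F_0$ has only zero blocks and, for each $s\ge1$:

1. $\mathcal L_{p_s}(F_s)\le\mathcal L_{p_s}(F_{s-1})$;
2. $F_s$ is $\delta$-layerwise optimal for $\mathcal L_{p_s}$.

A stage may use any optimizer and may change all layers at once. For $\delta>0$, the second condition is reached after at most $\mathcal L_{p_s}(F_{s-1})/\delta$ improving exchanges.

**Definition 2.3 (Descent step).** Let $\gamma\in(0,\frac12]$ and $v\ge0$. A *$(\gamma,v)$-descent step* is a distribution $\pi$ on $\mathcal B$ such that every network $F$ satisfies
$$\mathbb E_{h\sim\pi}\,\mathcal L(F\oplus h)-v\le(1-\gamma)\big(\mathcal L(F)-v\big).$$

The learner does not know $\pi$. The property persists when arbitrary blocks are added to $\mathcal B$.

**Example: iterative solvers.** Let the loss be $\mathbb E|y-y^\star(x)|^2$. Any randomized iteration in $\mathcal B$ that contracts towards $y^\star(x)$ in mean square, uniformly in the input and state, is a descent step with $v=0$. For instance, let $x=(A,b)$ and $y^\star=A^{-1}b$, where $A$ is symmetric with spectrum in $[1/\kappa,1]$ and $\kappa\ge2$. The block $b-Ay$ gives $\gamma=1/\kappa$.

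**Example: one neuron per layer.** The next lemma covers the blocks $c\,\mathrm{relu}(\langle w,x\rangle+uy+b)$.

**Lemma 2.4.** Consider a scalar state and the square loss. Let $F^\star$ be a finite convex combination of functions $h(x)$ with $\mathbb Eh^2\le B^2$, and let $\mathcal L^\star$ be its loss. Suppose that for every $\eta\in[0,\frac14]$, the set $\mathcal B$ contains each $\eta h$, together with either $-\eta y$ or both of $\mp2\eta\,\mathrm{relu}(\pm y)$. Then for every $\gamma\le\frac18$ there is a $(\gamma,\mathcal L^\star+10\gamma B^2)$-descent step.

## 3 Illustration: Problems with Other Schedules

A descent step does not by itself rule out bad optima, because a network can spend all its layers on a poor solution. Proofs for this section are in Appendix B.

**Full-model training.** Let $x_1,\dots,x_5,\omega$ be independent uniform signs. The label is $Y=(x_1+\dots+x_5)/\sqrt5$, and the input has one more feature, $x_0=2^{-L}(Y+\omega)$. The state is a scalar that starts at $0$. Each block adds $wz$, where $|w|\le1$ and $z\in\{y,x_0,\dots,x_5\}$. Five layers suffice for zero square loss.

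**Proposition 3.1.** For every $L\ge2$, this architecture has an $L$-layer network with loss $\frac12$ that is layerwise optimal for the full-model loss.

This network reads the faint, noisy feature $x_0$ and uses every other layer to amplify it. On the same problem, Corollary 4.2 shows that every $0$-run of gradual RaPTr ends at loss $O(\log L/L)$.

**Fixed, decreasing and abrupt schedules.** Dropping layers at some point in training is not enough.

**Proposition 3.2.** Fix $\gamma\in(0,\frac12)$ and $0<p<1/(1+2\gamma)$. For all large $L$, there is an architecture with losses in $[0,1]$, with $\mathcal L_0=1$, and with a $(\gamma,0)$-descent step, for which the following holds. Every schedule whose last keep rate below $1$ equals $p$ has a $0$-run that ends at full-network loss $1-2\gamma$.

**Fixed mixtures of sizes.** One could instead draw a size $k$ with probability $w_k$ and train a uniformly random $k$-layer subnetwork. Let $\rho(w,\gamma)$ be the least constant such that $\mathcal L(F)\le\rho\,\mathcal L_0$ for every layerwise optimum of this objective, in every architecture with a $(\gamma,0)$-descent step.

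**Theorem 3.3.** Put $W_k=kw_k$. If $W_L>0$ and $(1-\gamma)W_{k+1}\le W_k$ for all $1\le k<L$, then
$$\rho(w,\gamma)=(1-\gamma)\,W_1/W_L .$$
Otherwise $\rho(w,\gamma)=\infty$. In particular $\rho\ge(1-\gamma)^L$, with equality exactly when $w_k$ is a positive multiple of $(1-\gamma)^{-k}/k$ for $k\ge1$.

So one mixture attains the best rate, but it must be tuned to $\gamma$. If the architecture only has a $(\gamma',0)$-descent step with $\gamma'<\gamma$, that mixture can have a layerwise optimum of loss $1-\gamma'/\gamma$, even with losses in $[0,1]$. A gradual schedule needs no such tuning.

## 4 Global Guarantees for RaPTr

### 4.1 Arbitrary architectures

For $0<\Delta\le1/(4L)$, the *gradual schedule* is
$$p_1=\Delta,\qquad p_{s+1}=p_s+\Delta\,p_s(1-p_s),$$
stopped at the first $K$ with $p_K\ge1-\Delta$. It has $K\le3\Delta^{-1}\log(1/\Delta)$ stages.

**Theorem 4.1 (Main theorem).** Suppose $22L^2\Delta\log(1/\Delta)\le\varepsilon\le1$, and the architecture has a $(\gamma,v)$-descent step. Then every $\delta$-run with the gradual schedule satisfies
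$$\mathcal L(F_K)\le(1+\varepsilon)\Big[v+(1-\gamma)^L(\mathcal L_0-v)_++3L\delta\log(1/\Delta)\Big].$$
Moreover, with $E_s=\mathcal L_{p_s}(F_s)$, every transition satisfies
$$\mathcal L_{p_{s+1}}(F_s)\le E_s-\frac{\gamma L\,(p_{s+1}-p_s)}{1-\gamma p_s}\,(E_s-v)+(L\Delta)^2E_s+L\Delta\delta.\tag{2}$$

Inequality (2) gives the fall at a transition, before any weight is updated. The first bound concerns the *full* network, and a final stage of full-model descent can only improve it. Both hold simultaneously for all descent steps of the architecture.

The proof (Appendix A) compares $F_s$ with the network obtained by deleting a random layer and appending a block from $\pi$. This bounds the right side of (1) from below, and we integrate the bound over $p$.

The rate cannot be improved, since in some architectures even the global minimum is $(1-\gamma)^L\mathcal L_0$ (Appendix B). It is also the rate guaranteed by greedy growth. The theorem says that dropping attains it while training all layers jointly, whichever layerwise optima the stages descend to.

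**Corollary 4.2.** Up to the factor $1+\varepsilon$ and the $\delta$ term in Theorem 4.1, the final loss is at most

1. $(1-1/\kappa)^L\mathcal L_0$ for the linear systems of §2;
2. $\mathcal L^\star+(10B^2\log L+\mathcal L_0)/L$ in the setting of Lemma 2.4, for $L\ge27$.

The second part follows by taking $\gamma=(\log L)/L$.

### 4.2 SGD on polynomial data

Layerwise optimality asks for more than gradient descent provides. We now give a setting where gradient descent suffices, because second-order stationarity already makes layers costly to delete.

**Polynomial learning setting.** Like Panigrahi et al., we use Boolean inputs, polynomial labels with Gaussian coefficients, and the square loss. Our polynomials are dense. The input consists of independent uniform tokens $x_1,\dots,x_L\in\{\pm1\}^N$, and
$$F^\star(x)=\sum_{S\subseteq[L],\,|S|\ge2}b_S\Big\langle G_S,\bigotimes_{\ell\in S}x_\ell\Big\rangle .$$
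The numbers $b_S$ are fixed, and the tensors $G_S$ have independent standard Gaussian entries. The network has one gated neuron per layer:
$$y_0=1,\qquad y_\ell=y_{\ell-1}+\zeta_\ell\langle\theta_\ell,x_\ell\rangle\,y_{\ell-1},\qquad|\theta_\ell|=1 .$$
Write $\zeta\theta=(\zeta_\ell\theta_\ell)_\ell$. By orthogonality of monomials, the population loss is exactly
$$\|F^\star\|^2+2^{|\zeta|}-2\sqrt N\,H(\zeta\theta),\qquad H(\theta)=\frac1{\sqrt N}\sum_Sb_S\Big\langle G_S,\bigotimes_{\ell\in S}\theta_\ell\Big\rangle .$$
Training therefore maximizes $H$, which is a multi-species spherical spin glass. Its covariance is determined by $\xi(q)=\sum_Sb_S^2\prod_{\ell\in S}q_\ell$.

**Algorithm.** A schedule is now a Lipschitz, coordinatewise nondecreasing path $p:[0,1]\to[0,1]^L$ from $\mathbf 0$ to $\mathbf 1$. Stage $s\in[K]$ uses the keep rates $p^s=p(s/K)$ and proceeds as follows.

1. Add the tangential part of an $\mathcal N(0,\sigma^2I/N)$ vector to $\theta$, and normalize each $\theta_\ell$.
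2. Repeat $\lceil T/\eta\rceil$ times: draw independent $\zeta_\ell\sim\mathrm{Bernoulli}(p^s_\ell)$, add $\eta$ times the tangential gradient of $\theta\mapsto H(\zeta\theta)$, and normalize.

Let $\theta^s$ be the weights after stage $s$. With $p^2$ taken coordinatewise, define
$$\Lambda(p,u)=2\sum_\ell\Big(p_\ell u_\ell\sum_m\partial_{\ell m}\xi(p^2)\,p_mu_m\Big)^{1/2},\qquad\mathcal A(p)=\int_0^1\Lambda(p,\dot p)\,dt .$$

**Theorem 4.3.** Fix $L$, $(b_S)$, a schedule $p$ and $\alpha>0$. There are $K,\sigma,\eta,T$, independent of $N$, such that for all large $N$ and any initialization, with probability at least $1-\alpha$,
$$H(\theta^K)\ge\mathcal A(p)-\alpha\qquad\text{and}\qquad\sum_{s=1}^K\big[H(p^s\theta^{s-1})-H(p^{s-1}\theta^{s-1})\big]\ge\mathcal A(p)-\alpha .$$

Call an algorithm *Lipschitz* if its output, in the product of unit balls, is an $O(N^{-1/2})$-Lipschitz function of $(G_S)$. Up to exponentially rare events, this class includes gradient descent and Langevin dynamics run for a dimension-free time (B. Huang and Sellke, 2023a).

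**Corollary 4.4.** For every $\alpha>0$, every Lipschitz algorithm has $H\le\sup_p\mathcal A(p)+\alpha$ with probability tending to one. Hence RaPTr, with a schedule that nearly maximizes $\mathcal A$, matches all Lipschitz algorithms to any fixed accuracy.

Schedule selection thus reduces to maximizing $\mathcal A$. The second inequality of Theorem 4.3 says that the transitions alone supply the optimal gain.

For example, if $b_{[L]}=1$ is the only nonzero coefficient, a common keep rate gives $\mathcal A=2\sqrt{L-1}$. If layers are instead initialized at random, added one at a time and then frozen, only the last one receives a gradient, and $H\le1+o(1)$.

## 5 Loss Improving Behavior at Large Transitions

We now ask which transitions are harmless regardless of their size. Call $F$ *pruning-optimal* for a mask law $\mu$ if $\mathcal L_\mu(F_\zeta)\ge\mathcal L_\mu(F)$ for every mask $\zeta$. Global minimizers have this property.

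Call the transition from $\mu$ to $\nu$ *safe* if $\mathcal L_\nu(F)\le\mathcal L_\mu(F)$ for every such $F$, in every architecture. Let $\mu*\lambda$ be the law of the coordinatewise product of independent masks.

**Theorem 5.1.** The transition from $\mu$ to $\nu$ is safe if and only if
$$\nu=(1+c)\mu-c\,\mu*\lambda\tag{3}$$
for some $c\ge0$ and some mask law $\lambda$. Equivalently, a $\mu$-mask is the product of a $\nu$-mask and a geometric number, with mean $c$, of independent $\lambda$-masks. In that case every network satisfies
$$\mathcal L_\mu(F)-\mathcal L_\nu(F)=c\;\mathbb E_{\zeta\sim\lambda}\big[\mathcal L_\mu(F_\zeta)-\mathcal L_\mu(F)\big].$$

**Corollary 5.2.** Let $L\ge2$.

1. No increase between two positive Bernoulli keep rates is safe. Neither is the transition from $(L-1)$-layer subnetworks to the full network.
2. Let $\mu_a$ draw a keep rate with density $ap^{a-1}$ on $[0,1]$, and then a Bernoulli mask. For $0<a<b$, the transition from $\mu_a$ to $\mu_b$ is safe. So is the transition to the full network, and
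$$\mathcal L(F)=\mathcal L_{\mu_a}(F)-\frac1a\sum_\ell\big[\mathcal L_{\mu_a}(F_{-\ell})-\mathcal L_{\mu_a}(F)\big].$$

The law $\mu_a$ keeps a fraction $a/(a+1)$ of the layers on average. Randomizing the keep rate therefore allows safe jumps between any two average subnetwork sizes.

## 6 Related Works

**Stochastic depth.** Hayou and Ayed (2021) study its regularizing effect, and Maass and Chizat (2026) study its limit in large networks. Helmbold and Long (2016) show that the dropout penalty can be negative in deep networks. The learning theorem of Panigrahi et al. treats two layers and one target function.

**Residual landscapes and growth.** Shamir (2018) and Yun et al. (2019) compare local minima of residual networks with linear predictors. F. Huang et al. (2018) and Daniely (2026) prove guarantees for networks trained one layer after another. The calculation in Lemma 2.4 is the greedy approximation argument of Jones (1992) and Barron (1993).

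**Submodular maximization.** The closest proof ideas come from this area. Continuous greedy raises inclusion probabilities slowly (Calinescu et al., 2011). Oveis Gharan and Vondrák (2011) integrate a local optimality inequality along a noise schedule. Filmus and Ward (2014) run local search on a mixture over random subsets, as in Theorem 3.3. We adapt these ideas to ordered compositions of nonlinear maps, where the loss is neither monotone nor supermodular in the set of layers. Condition (3) is related to geometric infinite divisibility (Klebanov et al., 1984), and the Beta example is a resolvent identity.

**Spin glasses.** Choromanska et al. (2015) proposed spin glasses as a model of network losses. Subag (2021) optimizes them by moving outward from the origin along Hessian eigenvectors. B. Huang and Sellke (2023a, b) found the multi-species threshold, proved hardness above it, and attained it by message passing. The functional $\mathcal A$ is theirs, written in terms of keep rates.

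Sellke (2023) shows that Langevin dynamics attains the threshold in pure models. Lang et al. (2026) predict that gradient flow misses it in some mixed ones. Our addition is that RaPTr attains it for every mixture in §4.2. The proof uses Subag's uniform spectral concentration, and a saddle escape argument related to those of Jin et al. (2017) and Sellke.

## 7 Limitations, Conclusion and Future Work

A gradually rising keep rate converts the cost of deleting layers into a decrease in loss. This gives an optimal worst-case rate for architectures with a descent step, and optimal performance among Lipschitz algorithms in one polynomial model.

The results have four main limits.

- Theorem 4.1 assumes layerwise optimality, and finding an improving block can be hard. The counterexamples in §3 show that bad runs exist, not that they are typical.
- Both theorems in §4 use many more stages than current practice. By Proposition 3.2 and Corollary 5.2, explaining a four-stage Bernoulli schedule requires further assumptions on the network.
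- Theorem 4.3 uses population gradients and gated linear blocks. Its network explains only a vanishing fraction of the label variance.
- We bound the final loss and make no claim about total FLOPs.

Finding the least number of stages, and extending the SGD guarantee to general nonlinear blocks, remain open.

## Appendix A: Guarantees for Arbitrary Architectures

### A.1 Proof of Theorem 4.1

**Identity (1).** The expected loss is affine in the keep rate of each layer. Its slope in the $\ell$-th rate is therefore $(\mathcal L_p(F)-\mathcal L_p(F_{-\ell}))/p$. Summing over $\ell$ gives (1).

**Deletion costs.** Let $F$ be $\delta$-layerwise optimal for $\mathcal L_p$. Put $E=\mathcal L_p(F)$ and $D=\frac1L\sum_\ell\mathcal L_p(F_{-\ell})$.

Delete a uniformly random layer and append $h\sim\pi$. The new block is kept with probability $p$, independently of the others. Applying Definition 2.3 to each subnetwork of $F_{-\ell}$ gives
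$$E-v-\delta\le\mathbb E_{\ell,h}\,\mathcal L_p(F_{-\ell}\oplus h)-v\le(1-\gamma p)(D-v).$$
By (1),
$$-\frac d{dp}\mathcal L_p(F)=\frac Lp(D-E)\ge\frac{\gamma L(E-v)}{1-\gamma p}-\frac{L\delta}{p(1-\gamma p)}.\tag{4}$$

**One transition.** Let $q=p+\Delta p(1-p)$. At a mask with $k$ ones, the ratio of the probabilities under $q$ and $p$ is
$$(1+\Delta(1-p))^k(1-\Delta p)^{L-k}\le e^z\le1+z+z^2,$$
where $z=\Delta(k-pL)$ and $|z|\le L\Delta\le1$. Differentiating the mask probabilities gives
$$\mathbb E_p[z\,\mathcal L(F_\zeta)]=(q-p)\frac d{dp}\mathcal L_p(F).$$
Since the loss is nonnegative,
$$\mathcal L_q(F)\le E+(q-p)\frac d{dp}\mathcal L_p(F)+(L\Delta)^2E .$$
Substituting (4) and using $1-p\le1-\gamma p$ proves (2).

**Number of stages.** The odds $p_s/(1-p_s)$ start above $\Delta$ and grow by a factor at least $1+\Delta$ per stage. They are below $1/\Delta$ at stage $K-1$. Hence $(K-2)\log(1+\Delta)\le2\log(1/\Delta)$. As $\Delta\le\frac14$, this gives $K\le3\Delta^{-1}\log(1/\Delta)$.

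**Summing the transitions.** Put $R=(L\Delta)^2$ and
$$c_s=\frac{\gamma L(p_{s+1}-p_s)}{1-\gamma p_s},\qquad U_s=v+(1-\gamma p_s)^L(\mathcal L_0-v)_++(s-1)L\Delta\delta .$$
Here $c_s\le L\Delta\le\frac14$. We have $1-\gamma p_{s+1}=(1-c_s/L)(1-\gamma p_s)$ and $(1-c_s/L)^L\ge1-c_s$. Therefore
$$(1-c_s)U_s+c_sv+L\Delta\delta\le U_{s+1},$$
and in particular $U_s\le2U_{s+1}$.

Suppose $E_s\le\rho U_s$ with $\rho\ge1$. The first condition of Definition 2.2 and (2) give
$$E_{s+1}\le(1+R-c_s)\rho U_s+c_sv+L\Delta\delta\le\rho\,(U_{s+1}+RU_s)\le\rho\,(1+2R)\,U_{s+1}.$$
Initially $E_1\le\mathcal L_0\le(1-\Delta)^{-L}U_1$. Thus $E_K\le e^{2L\Delta+2RK}U_K$.

**The full network.** In the last stage the full mask has probability $p_K^L\ge e^{-2L\Delta}$, so $\mathcal L(F_K)\le e^{2L\Delta}E_K$. Since $\gamma\le\frac12$, we also have $1-\gamma p_K\le(1-\gamma)(1+\Delta)$. The claimed bound follows with the factor
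$$\exp\big(5L\Delta+6L^2\Delta\log(1/\Delta)\big)\le e^{\varepsilon/2}\le1+\varepsilon.\qquad\square$$

### A.2 Proof of Lemma 2.4

Put $\eta=2\gamma$. With probability $\frac12$, append $\eta h$, where $h$ is drawn with its weight in $F^\star$. Otherwise append $-\eta y$, or a uniformly random one of the two ReLU blocks.

Identify a network with its output in $L^2$. The random increment $u$ satisfies
$$\mathbb Eu=\tfrac\eta2(F^\star-F),\qquad\mathbb E\|u\|^2\le\eta^2\big(\|F\|^2+\tfrac12B^2\big).$$
Let $Y$ be the label and $D=\|F-F^\star\|^2$. Then $2\langle F-Y,F^\star-F\rangle=\mathcal L^\star-\mathcal L(F)-D$ and $\|F\|^2\le2D+2B^2$. The expected new loss is at most
$$\mathcal L(F)+\tfrac\eta2\big(\mathcal L^\star-\mathcal L(F)-D\big)+\eta^2\big(2D+\tfrac52B^2\big).$$
For $\eta\le\frac14$ the coefficient of $D$ is nonpositive. What remains is $(1-\gamma)\mathcal L(F)+\gamma(\mathcal L^\star+10\gamma B^2)$. $\square$

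## Appendix B: Counterexamples and Characterizations

### B.1 Proof of Proposition 3.1

Let the first layer add $x_0$ and each later layer add $y$. The output is $(Y+\omega)/2$. Its loss is $\frac12$, the least among all multiples of $Y+\omega$.

If an exchange inserts a block that reads $y$ or $x_0$, the output is still such a multiple. If the block reads $x_i$ with $i\ge1$, the output is $t(Y+\omega)+cx_i$ with $t\in\{0,\frac14\}$. The loss is then at least $\frac45(1-t)^2+t^2>\frac12$. $\square$

Lemma 2.4 applies to this architecture with the functions $\sqrt5\,x_i$, so that $B^2=5$ and $\mathcal L^\star=0$.

### B.2 A counter architecture

Fix $\phi:\{0,1,\dots\}\to[0,\infty)$. The state $(n,z)$ starts at $(0,1)$, and the loss is $\phi(n)z$. Besides the zero block there are two blocks: $\mathsf C$ adds one to $n$, and $\mathsf G$ multiplies $z$ by $1-\gamma$.

These blocks commute, and $\mathsf G$ is a $(\gamma,0)$-descent step. Inserting $\mathsf G$ is always at least as good as inserting zero. Without $\mathsf C$, the minimum loss at depth $L$ is $(1-\gamma)^L\mathcal L_0$, so the rate in Theorem 4.1 is optimal.

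**Proof of Proposition 3.2.** Set $\phi(0)=\phi(1)=\phi(L-1)=1$ and $\phi(L)=1-2\gamma$. For all other $n$, set $\phi(n)=(1-2\gamma)^n$.

The network $\mathsf G^L$ is layerwise optimal at every keep rate, because $\phi(0)=\phi(1)$. The network $\mathsf C^L$ is layerwise optimal at keep rate $1$, because $\phi(L)<(1-\gamma)\phi(L-1)$.

Let $X\sim\mathrm{Bin}(L-1,p)$ and $M=(1-2\gamma p)^{L-1}$. The exceptional values of $\phi$ affect $\mathbb E\phi(X)$ and $\mathbb E\phi(X+1)$ by $O(L\max(p,1-p)^{L-2})$. This is $o(M)$ under our assumptions, so
$$\mathbb E\phi(X)=(1+o(1))M,\qquad\mathbb E\phi(X+1)=(1-2\gamma+o(1))M .$$
For large $L$ we get $\mathbb E\phi(X+1)<(1-\gamma)\mathbb E\phi(X)$. This says that $\mathsf C^L$ is layerwise optimal at keep rate $p$. Moreover,
$$\mathcal L_p(\mathsf C^L)=(1+o(1))(1-2\gamma p)^L<(1-\gamma p)^L=\mathcal L_p(\mathsf G^L).$$
Use $\mathsf G^L$ before the last stage with keep rate below $1$, and $\mathsf C^L$ from that stage on. This is a $0$-run with final loss $1-2\gamma$. $\square$

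**Proof of Theorem 3.3.** Let $e_k$ be the average loss of the $k$-layer subnetworks of a layerwise optimum. Delete a random layer and append $h\sim\pi$.

A random $k$-subset contains the new block with probability $k/L$. In either case, its old layers form a uniformly random subset of the original layers. Thus $e_k$ is replaced, in expectation, by at most $(1-\frac kL)e_k+\frac kL(1-\gamma)e_{k-1}$. Optimality gives
$$\sum_{k=1}^LW_k\big[(1-\gamma)e_{k-1}-e_k\big]\ge0.\tag{5}$$

Conversely, take any nonnegative sequence satisfying (5), and set $\phi(k)=e_k$. For $\mathsf C^L$ the calculation above is exact, so $\mathsf C^L$ is layerwise optimal. Hence (5) describes exactly the possible sequences. It can be rewritten as
$$W_Le_L\le(1-\gamma)W_1e_0+\sum_{k=1}^{L-1}\big[(1-\gamma)W_{k+1}-W_k\big]e_k .$$

If $W_L=0$ or some bracket is positive, then $e_L$ can be arbitrarily large with $e_0=1$. Otherwise the largest ratio $e_L/e_0$ is $(1-\gamma)W_1/W_L$. Chaining the inequalities $(1-\gamma)W_{k+1}\le W_k$ gives the last assertion. $\square$

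For the remark after the theorem, take $W_k\propto(1-\gamma)^{-k}$, so that $\sum_kW_k\le W_L/\gamma$. Set $e_k=1$ for $k<L$ and $e_L=1-\gamma'/\gamma$. This sequence satisfies (5) with $\gamma'$ in place of $\gamma$.

### B.3 Proofs of Theorem 5.1 and Corollary 5.2

Write $f(\zeta)=\mathcal L(F_\zeta)$. Up to an additive constant, every real function $f$ arises in this way: let layer $\ell$ write $1$ to coordinate $\ell$ of the state, and choose the loss accordingly.

Let $\delta_\zeta$ be the point mass at $\zeta$. Safety says that $\langle\mu-\nu,f\rangle\ge0$ whenever $\langle\mu*\delta_\zeta-\mu,f\rangle\ge0$ for all $\zeta$. By Farkas' lemma, this is equivalent to
$$\mu-\nu=\sum_\zeta c_\zeta(\mu*\delta_\zeta-\mu)\qquad\text{for some }c_\zeta\ge0,$$
which is (3). Iterating $\mu=\frac1{1+c}\nu+\frac c{1+c}\mu*\lambda$ gives the geometric representation. Conditioning on whether the geometric variable is zero gives the converse. Pairing (3) with $f$ gives the identity in the theorem.

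For the corollary, let $\hat\mu(S)$ be the probability that all layers in $S$ are kept. These numbers determine $\mu$ and multiply under $*$. When they are positive, (3) says that
$$\hat\nu(S)/\hat\mu(S)-1=c\,\big(1-\hat\lambda(S)\big).$$
The right side is subadditive in $S$ by the union bound. For keep rates $p<q$, the left side is $(q/p)^{|S|}-1$, which is not subadditive. Also, (3) forces $\nu\le(1+c)\mu$, which excludes the transition from $L-1$ layers to $L$.

Finally, $\hat\mu_a(S)=a/(a+|S|)$. For $\nu=\mu_b$, the displayed equation holds with $c=b/a-1$ and $\lambda=\mu_b$. For the full network, it holds with $c=L/a$ and with $\lambda$ dropping one uniformly random layer. $\square$

## Appendix C: RaPTr on Polynomial Data

Constants $C$ depend only on $L$, $(b_S)$ and the schedule. By Gaussian tails and a net argument, with probability tending to one every $G_S$ has injective norm at most $C\sqrt N$. We work on this event. Then $H$ and its first three derivatives have operator norm at most $C$ wherever all $|\theta_\ell|\le2$.

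Since $H$ is affine in each layer, $\mathbb E_\zeta H(\zeta\theta)=H(p\theta)$, which we denote by $H_p(\theta)$. The cost of deleting layer $\ell$ is
$$r_\ell=\langle\theta_\ell,\nabla_\ell H_p(\theta)\rangle=p_\ell\,\partial_{p_\ell}H_p(\theta).$$

Let $P$ be the tangent projection at $\theta$. The tangential gradient is $V_\ell=\nabla_\ell H_p-r_\ell\theta_\ell$, and this formula also defines $V$ off the spheres. On the tangent space, the Riemannian Hessian is
$$Q=P\,(DV)\,P=W-\mathrm{diag}(r),\qquad W=P\,\nabla^2H_p\,P .$$
Here $\mathrm{diag}(r)$ multiplies layer $\ell$ by $r_\ell$. Call $\theta$ *$\epsilon$-stationary* for $H_p$ if $|V|\le\epsilon$ and at most $\epsilon N$ eigenvalues of $Q$ exceed $\epsilon$.

### C.1 Useful lemmas

**Lemma C.1 (Stationarity makes layers costly).** Put $A_{\ell m}=p_\ell^2p_m^2\,\partial_{\ell m}\xi(p^2)$. For every $\beta>0$ there is $\epsilon>0$ such that the following holds with probability tending to one. For all $p$, all $\epsilon$-stationary $\theta$, and all $w\in[0,\infty)^L$,
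$$\langle r,w\rangle\ge2\sum_\ell\sqrt{w_\ell(Aw)_\ell}-\beta|w|_1.\tag{6}$$

*Proof.* Fix $\theta$ and $p$, and treat $r\in\mathbb R^L$ as a deterministic parameter. In tangent bases, $W$ is a symmetric block matrix with independent centered Gaussian entries, of variance $A_{\ell m}/N$ in block $(\ell,m)$.

We use the standard limit law for such matrices (Ajanki et al., 2019; Alt et al., 2019). The empirical spectral measure of $\mathrm{diag}(r)-W$ converges to $\frac1L\sum_\ell\mu_\ell$. The $\mu_\ell$ are compactly supported probability measures whose Stieltjes transforms $m_\ell(z)=\int(t-z)^{-1}d\mu_\ell(t)$ satisfy
$$1/m_\ell(z)=r_\ell-z-(Am(z))_\ell .$$

Suppose the limit is supported on $[0,\infty)$. For $b>0$, the vector $u=m(-b)$ is then positive. By symmetry of $A$ and the AM–GM inequality,
$$\langle r,w\rangle+b|w|_1=\sum_\ell\Big(\frac{w_\ell}{u_\ell}+u_\ell(Aw)_\ell\Big)\ge2\sum_\ell\sqrt{w_\ell(Aw)_\ell}.$$
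Letting $b\downarrow0$ gives (6) with $\beta=0$.

Let $\mathcal K$ be the set of pairs $(p,r)$ with $|r|\le C$ for which, at some $w\ge0$ with $|w|_1=1$, the left side of (6) is at most the right side. This set is compact. At each of its points the limit measure has mass on $(-\infty,0)$. Hence the normalized trace of the negative part,
$$Z(\theta,p,r)=N^{-1}\,\mathrm{tr}\,(\mathrm{diag}(r)-W)_-,$$
has mean at least $4a$ for large $N$, where $a=a(p,r)>0$.

The variable $Z$ is a $C/N$-Lipschitz function of the standardized entries of $W$. So $\mathbb P(Z<3a)\le e^{-cN^2}$ for some $c>0$. On our event, $Z$ is also $C$-Lipschitz in $(\theta,p,r)$.

A union bound over a net of $e^{O(N)}$ points now gives $Z\ge a$ for all $\theta$, throughout a fixed neighborhood of $(p,r)$. Finitely many such neighborhoods cover $\mathcal K$. At an $\epsilon$-stationary point, with its own $r$, we have $Z\le C\epsilon$. For small $\epsilon$, its pair $(p,r)$ therefore lies outside $\mathcal K$. $\square$

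**Lemma C.2 (One stage).** For all $\epsilon,M>0$ there are $T,\sigma_0>0$ with the following property. For every $\sigma\le\sigma_0$ and $\beta>0$ there is $\eta>0$ such that, for all large $N$ and every $p$ and starting point $\theta$, the output $\theta^+$ of a stage satisfies
$$H_p(\theta^+)\ge H_p(\theta)-C\sigma^2+M\sigma^2\,\mathbf 1\{\theta\text{ is not }\epsilon\text{-stationary}\}$$
with probability at least $1-\beta$.

*Proof.* Take $T=17M/\epsilon^3$. Constants $C'$ may also depend on $\epsilon$ and $M$.

Let $z\sim\mathcal N(0,I/N)$. With probability tending to one, $|z|\le C$ and $|\langle V(\theta),z\rangle|\le\sigma$. The perturbed point is then $\theta'=\theta+\sigma Pz+O(\sigma^2)$, and $H_p(\theta')\ge H_p(\theta)-C\sigma^2$.

Consider the flow $\dot\vartheta=V(\vartheta)$ started at $\theta'$. It gains $\int_0^T|V(\vartheta)|^2dt\ge0$. Suppose that $\theta$ is not $\epsilon$-stationary and that this gain is at most $M\sigma^2$. Then
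$$\int_0^T|V(\vartheta)|\,dt\le\sigma\sqrt{MT},$$
so the flow stays within $C'\sigma$ of $\theta$. It follows that $|V(\theta)|\le C'\sigma<\epsilon$ for small $\sigma$. Consequently, the spectral projection $\Pi$ of $Q$ onto eigenvalues above $\epsilon$ has rank greater than $\epsilon N$.

Put $u(t)=\Pi V(\vartheta(t))$. We have
$$u(0)=\Pi V(\theta)+\sigma Q\Pi z+O(\sigma^2).$$
With probability tending to one, $|Q\Pi z|\ge\epsilon^{3/2}/2$. By Anderson's inequality, a deterministic shift cannot make a centered Gaussian more likely to lie in a ball around the origin. So, with probability tending to one,
$$|u(0)|\ge\tfrac12\sigma\epsilon^{3/2}-C\sigma^2 .$$

The vector $V(\vartheta)$ is tangent at $\vartheta$, and $|\vartheta-\theta|\le C'\sigma$. Therefore $|\dot u-Qu|\le C'\sigma|V(\vartheta)|$. Since $Q$ is positive on the range of $\Pi$, for small $\sigma$ and all $t\le T$,
$$|u(t)|\ge|u(0)|-C'\sigma^2\ge\tfrac14\sigma\epsilon^{3/2}.$$
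The gain is then at least $T\sigma^2\epsilon^3/16>M\sigma^2$, a contradiction.

It remains to compare SGD with the flow. Each step adds $\eta V+\eta D_j+O(\eta^2)$, where the $D_j$ are martingale differences of norm at most $C$. Doob's inequality in Euclidean space gives
$$\mathbb E\max_{n\le\lceil T/\eta\rceil}\Big|\eta\sum_{j\le n}D_j\Big|^2\le C'\eta .$$
By Grönwall's inequality, $\mathbb E|\theta^+-\vartheta(T)|^2\le C'\eta$, independently of $N$. Choose $\eta$ so that this distance exceeds $\sigma^2$ with probability at most $\beta/2$. $\square$

### C.2 Proof of Theorem 4.3

It suffices to prove both inequalities with error $C\alpha$, for $\alpha<1$. Choose the parameters in this order:

1. $\epsilon$ from Lemma C.1 with $\beta=\alpha^3$;
2. $M=\alpha^{-2}$, and $T,\sigma_0$ from Lemma C.2;
3. $K$ large, with $\sigma^2=\alpha/K\le\sigma_0^2$;
4. $\eta$ from Lemma C.2 with $\beta=\alpha/(2K)$.

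For large $N$, the conclusions of both lemmas hold in all stages with probability at least $1-\alpha$.

Let $u^s=p^s-p^{s-1}$ and $J_s=H_{p^s}(\theta^{s-1})-H_{p^{s-1}}(\theta^{s-1})$. Both have size at most $C/K$. Call $s$ *good* if $\theta^{s-1}$ is $\epsilon$-stationary for $H_{p^s}$, and let $n$ be the number of other stages. Since $H_{p^0}=0$, Lemma C.2 gives
$$H(\theta^K)\ge\sum_sJ_s-C\alpha+\frac n{\alpha K}.\tag{7}$$
Both $H$ and $\sum_s|J_s|$ are bounded by $C$, so $n\le C\alpha K$.

At a good stage, apply Lemma C.1 with $w_\ell=u^s_\ell/p^s_\ell$ when $p^s_\ell\ge\alpha^2$, and $w_\ell=0$ otherwise. Then $\beta|w|_1\le C\alpha/K$. Setting the latter coordinates of $u^s$ to zero changes each radicand of $\Lambda(p^s,u^s)$ by at most $C\alpha^2/K^2$. A Taylor expansion in $p$ therefore gives
$$J_s\ge\Lambda(p^s,u^s)-\frac{C\alpha}K-\frac C{K^2}-C\sum_{\ell:\,p^s_\ell<\alpha^2}u^s_\ell .$$

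The last terms sum over $s$ to at most $CL\alpha^2$. The stages that are not good contribute an error of at most $Cn/K\le C\alpha$. Hence
$$\sum_sJ_s\ge\sum_s\Lambda(p^s,u^s)-C\alpha-C/K .$$
The sum on the right tends to $\mathcal A(p)$ as $K\to\infty$, by Lebesgue differentiation and bounded convergence. This proves the second inequality, and (7) gives the first. $\square$

### C.3 Proof of Corollary 4.4

We use three facts from B. Huang and Sellke (2023a): Theorem 1, Theorem 3(c), and the continuity noted after their Assumption 1. In our normalization they read as follows. Let $\xi$ be a polynomial with nonnegative coefficients and no terms of degree below two. There is a number $\mathrm{ALG}(\xi)$ such that:

- every Lipschitz algorithm has $H\le\mathrm{ALG}(\xi)+\alpha$ with probability at least $1-e^{-cN}$;
- $\mathrm{ALG}$ is continuous in the coefficients of $\xi$;
- if all quadratic and cubic coefficients are positive, then for some $C^1$ nondecreasing path $q$ from $\mathbf 0$ to $\mathbf 1$,
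$$\mathrm{ALG}(\xi)=\sum_\ell\int_0^1\sqrt{\dot q_\ell\,\tfrac d{dt}\partial_\ell\xi(q)}\;dt .$$

With $q=p^2$, parametrized proportionally to $\sum_\ell p_\ell$, this integral is $\mathcal A(p)$ for a schedule $p$.

Apply the last fact to $\xi+\beta(\sum_\ell q_\ell)^2+\beta(\sum_\ell q_\ell)^3$. By $\sqrt{a+b}\le\sqrt a+\sqrt b$ and Cauchy–Schwarz, the added terms raise the integral by at most $C\sqrt\beta$, uniformly over paths. Letting $\beta\downarrow0$ gives $\mathrm{ALG}(\xi)\le\sup_p\mathcal A(p)$. The first fact and Theorem 4.3 complete the proof. $\square$
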